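# The price of scalar speed planning under jerk constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consolini, Locatelli and Minari enforce bounds on the velocity, acceleration and jerk vectors along a path by solving a scalar problem, which has only a speed limit and bounds on the longitudinal acceleration and jerk. We determine, up to absolute constants, the worst-case factor in travel time that such a reduction must lose. We assume that the three vector bounds use one norm, that arc length is measured in a smooth norm chosen before the path, and that every feasible motion of the scalar problem respects the vector bounds. For $p$ joints with identical limits, the optimal factor is $\Theta((\log p)^{1/5})$. For the worst norm on $\mathbb R^p$, it is $\Theta(p^{1/5})$. If bounds and arc length are both Euclidean, it lies between $(8/3)^{1/3}$ and $6.3$ in every dimension $p\ge2$. The upper bounds use an explicit speed limit. The speed limit originally proposed has unbounded loss in the Euclidean plane, even when its two constants are tuned to each path, and we find the exact order of this loss.

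## 1 Introduction

Moving a vehicle or a manipulator along an assigned path in minimum time is a basic task in motion planning. With jerk bounds, there are two ways to proceed: i) impose the bounds directly on the derivatives of the configuration; ii) summarize the geometry of the path by a speed limit, and plan a one-dimensional motion below it. The second way needs only one specialized solver, whatever the machine.

Consolini, Locatelli and Minari [1] develop such a solver. In Section 5 of their paper they give a speed limit that makes it applicable to any configuration space with a norm. They show that the resulting motion is admissible, and leave the problem with the true vector bounds outside their scope. Here we compare the two problems. We ask how much time their reduction loses, and how much of this loss a better reduction can recover.

### Problem Statement

The configuration space is $\mathbb R^p$, $p\geq 2$, with a norm $\|\cdot\|$ (for manifolds, see Remark 2). Arc length is measured in a norm $N$ that is *smooth*, that is, $C^\infty$ away from the origin. Reference [1] takes $N=\|\cdot\|$, but we also allow other choices. A *path* is a $C^3$ map $\gamma:[0,s_f]\to\mathbb R^p$ with $N(\gamma')=1$.

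A *timing law* is a nondecreasing map $\lambda$ from $[0,T]$ onto $[0,s_f]$, with Lipschitz second derivative and $\dot\lambda(0)=\dot\lambda(T)=0$. Set $v=\dot\lambda$, $a=\dot v$, $j=\dot a$ and $q=\gamma\circ\lambda$. Then

$$\dot q=v\gamma',\qquad \ddot q=a\gamma'+v^2\gamma'',\qquad \dddot q=j\gamma'+3va\gamma''+v^3\gamma'''.\tag{1}$$

The jerk may be discontinuous, and relations involving it hold almost everywhere. An *instance* consists of a path and three positive numbers $\hat V,\hat A,\hat J$.

**Problem 1 (vector version).** Minimize $T$ over the timing laws such that
$$\|\dot q\|\le\hat V,\qquad \|\ddot q\|\le\hat A,\qquad \|\dddot q\|\le\hat J.$$

A *model* is a triple $M=(\mu^+,A,J)$ of functions on $[0,s_f]$, where $\mu^+\ge0$ is arbitrary and $A,J$ are positive and continuous.

**Problem 2 (scalar version).** Minimize $T$ over the timing laws such that
$$v^2\le\mu^+(\lambda),\qquad |a|\le A(\lambda),\qquad |j|\le J(\lambda).$$

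For constant $A$ and $J$, this is the continuous problem of [1], written in the time variable. Let $T^*$ and $T_M$ be the infima of the two problems. The model is *safe* if every feasible law of Problem 2 is feasible for Problem 1. This property lets one execute any feasible profile, whether or not the solver has reached the optimum.

The *loss* of a safe model is $T_M/T^*\ge1$. We study
$$\mathcal L(\|\cdot\|,N)=\sup_{\text{instances}}\ \inf_{M\text{ safe}}\frac{T_M}{T^*},\qquad \mathcal L(\|\cdot\|)=\inf_{N\text{ smooth}}\mathcal L(\|\cdot\|,N).$$
Thus $N$ is fixed in advance, while the model may depend on the whole instance in any way.

### Main result

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *For every $p\ge2$, the following hold on $\mathbb R^p$.*

*(a) $c(\log p)^{1/5}\le\mathcal L(\|\cdot\|_\infty)\le C(\log p)^{1/5}$.*

*(b) $\mathcal L(\|\cdot\|)\le Cp^{1/5}$ for every norm, and $\mathcal L(\|\cdot\|_1)\ge cp^{1/5}$.*

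*(c) $cr^{1/5}\le\mathcal L(\|\cdot\|_r,\|\cdot\|_r)\le Cr^{1/5}$ for every even integer $r\ge2$.*

Part (a) is the case of $p$ joints with identical limits. Part (c) shows that, with the choice $N=\|\cdot\|$ of [1], no rule has a loss bounded over all norms, even in the plane.

All these upper bounds come from one model. For $N=\|\cdot\|$, set
$$k=\|\gamma''\|,\qquad k_2=\|\gamma'''\|,\qquad \kappa=\max\{k^2,k_2\},\qquad d(s)=\min\{s,s_f-s\},$$
and, with the convention $1/0=\infty$,

$$A=\frac{\hat A}2,\qquad J=\frac{\hat J}4,\qquad \mu^+=\min\Big\{\hat V^2,\ \frac{\hat A}{2k},\ \Big(\frac{\hat J}{12\kappa}\Big)^{2/3},\ (\hat Jd^2)^{2/3}\Big\}.\tag{2}$$

For part (a), this model is computed in the $\ell_r$ norm with $r\approx\log_2p$.

**Theorem 2.** *Let $N=\|\cdot\|$ be the Euclidean norm on $\mathbb R^p$, $p\ge2$. Model (2) has loss at most $6.3$ on every instance. Moreover, $\mathcal L(\|\cdot\|_2,\|\cdot\|_2)\ge(8/3)^{1/3}>1.38$.*

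The model of [1] takes constants $0<A<\hat A$ and $0<J<\hat J$, and sets

$$\mu^+=\min\Big\{\hat V^2,\frac{\hat A-A}k,\chi\Big\},\qquad 3kA\chi^{1/2}+J+k_2\chi^{3/2}=\hat J,\tag{3}$$

with $\chi=\infty$ where $k=k_2=0$.

**Theorem 3.** *Let $N=\|\cdot\|$ be Euclidean and let $\Lambda\ge2$. There is a planar instance with $s_f\max k\le\Lambda$ on which model (3) has loss at least $c\Lambda^{1/9}$ for all constants $A,J$. On every instance with $s_f\max k\le\Lambda$, some constants $A,J$ give loss at most $7\Lambda^{1/9}$.*

### Comparison with existing literature

Problems with vector jerk bounds have been treated by sequential convex programming [5], numerical integration [4] and dual dynamic programming [6]. Reference [2] gives a convex relaxation of the discretized scalar problem, which is exact under suitable assumptions. Chen and Ding [3] use a per-axis form of that relaxation to certify solutions of the discretized multi-axis problem. Their certificates are computed instance by instance, and do not concern the gap between Problems 1 and 2.

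Speed limits derived from curvature are common in feedrate scheduling; see [8] for limits proportional to $k^{-2/3}$. The closest work to Section 5 of [1] that we know is [7], where a conservative scheduler guarantees Cartesian bounds on planar paths. We know of no earlier worst-case guarantee on the travel time of such reductions, and of no lower bound that covers all of them.

Several of our tools are classical. Lemma 1 is Glaeser's inequality [9]. Proposition 3 uses the double envelope of Lasry and Lions [11]. The weak-type estimate in Lemma 5 is a vector analogue of the square-root case of a theorem of Ghisi and Gobbino [10]. Lemma 3 adapts the martingale obstruction to smooth renorming [12], and replacing $\ell_\infty$ by $\ell_{\log p}$ is a standard device [13]. We prove the versions that we need.

### Statement of contribution

We identify an obstruction to all safe scalar models: they must slow down wherever the tangent of the path crosses a sharply curved part of the unit sphere of $N$. For joint bounds in high dimension, no choice of $N$ removes such parts. We then show that model (2) matches the resulting lower bounds in order of growth.

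The lower bounds hold for every feasible law of Problem 2, hence for every solver. The upper bounds concern its optimal value. We make no claim about discretization errors or the convergence of a particular algorithm, and the exact Euclidean constant remains open.

## 2 Safe models

By changing the unit of time, we assume from now on that $\hat J=1$.

**Lemma 1.** *Let $f\ge0$ on an interval, and let $\dot f$ be $J$-Lipschitz. If $t$ is at distance at least $|\dot f(t)|/J$ from the endpoints, then $\dot f(t)^2\le2Jf(t)$.*

*Proof.* By Taylor's formula, $0\le f(t-\dot f(t)/J)\le f(t)-\dot f(t)^2/(2J)$. ∎

Model (3) bounds the term $3va\gamma''$ in (1) by using $|a|\le A$. Model (2) uses Lemma 1 instead.

**Proposition 1.** *If $N=\|\cdot\|$, model (2) is safe.*

*Proof.* The velocity and acceleration bounds follow from (1). A feasible law satisfies $v^3\le\lambda^2$. If $a(0)>0$, the two sides would have orders $t^3$ and $t^4$ as $t\to0$, which is impossible. So $a(0)=0$, and likewise $a(T)=0$.

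We can therefore extend $v$ by zero to $\mathbb R$, and Lemma 1 gives $a^2\le v/2$. By (1),
$$\|\dddot q\|\le\tfrac14+3\sqrt{k^2v^3/2}+k_2v^3\le\tfrac14+\tfrac3{\sqrt{24}}+\tfrac1{12}<1.\qquad∎$$

Next we show that a low speed limit cannot compensate for a large jerk bound.

**Lemma 2.** *If a safe model has a feasible law, then $J(s)\|\gamma'(s)\|\le1$ for all $s$.*

*Proof.* Let $\lambda$ be feasible, and let $s_0=\lambda(t_0)$ with $v(t_0)>0$. Such points are dense, so it suffices to consider them. Near $s_0$ we have $\mu^+\ge v(t_0)^2/2$.

Fix $0<\theta<J(s_0)$ and a smooth function $B$, supported in $[-1,1]$, with $\max|B'''|=1$. Consider
$$t\mapsto\lambda(\varepsilon t)+\theta\delta^3B\big((t-t_0/\varepsilon)/\delta\big),\qquad 0<\varepsilon<1.$$
Outside the support of the second term, this is a slowed copy of $\lambda$ and satisfies the constraints. On the support, as $\delta\to0$, the position tends to $s_0$ and the speed to $\varepsilon v(t_0)$. The acceleration there is $O(\varepsilon^2)+o(1)$, and the jerk is $\theta B'''+O(\varepsilon^3)$.

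Hence the law is feasible if we take $\varepsilon$ small and then $\delta$ small. On the support, (1) gives $\dddot q=\theta B'''\gamma'(s_0)+O(\varepsilon^3)+o(1)$. In the limit, safety yields $\theta\|\gamma'(s_0)\|\le1$. ∎

## 3 A lower bound based on slalom paths

For $x\ne0$, let
$$H_N(x,y)=\frac{d^2}{d\theta^2}\log N(x+\theta y)\Big|_{\theta=0}.$$
Call $(x,y)$ a *transversal pair* if $\|y\|=1$ and some linear functional $\xi$ satisfies $|\xi(\cdot)|\le\|\cdot\|$, $\xi(x)=1$ and $\xi(y)=0$.

**Proposition 2.** *If $(x,y)$ is a transversal pair and $H=H_N(x,y)>0$, then $\mathcal L(\|\cdot\|,N)\ge H^{1/5}/2.6$.*

*Proof.* Since $\mathcal L\ge1$, we may assume $H\ge1$. Put $\alpha=H^{-1/5}$. For an integer $n$, let $\gamma$ be the arc-length parameterization of
$$\Gamma(\varphi)=\varphi x-\alpha^3\cos(\varphi/\alpha)\,y,\qquad 0\le\varphi\le n\pi\alpha.$$
Take $\hat V=\|x\|+1$ and $\hat A=\alpha$.

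*The vector problem.* We have $\|\Gamma'\|\le\hat V$, $\|\Gamma''\|\le\hat A$ and $\|\Gamma'''\|\le1$. So every constant rate $\dot\varphi\le1-\varepsilon$ satisfies the three bounds with a margin. The rate $1-\varepsilon$ can thus be reached from rest, and left again, by slow ramps whose duration does not depend on $n$. Hence $T^*\le(1+o(1))n\pi\alpha$ as $n\to\infty$.

*The scalar problem.* Take a feasible law of any safe model, and write $q(t)=\Gamma(\varphi(t))$. Since $\varphi=\xi(q)$, safety gives $|\ddot\varphi|\le\alpha$ and $|\dddot\varphi|\le1$. By Lemma 1, $\ddot\varphi^2\le2\dot\varphi$ on $[\alpha,T-\alpha]$.

Set $\nu(\varphi)=N(\Gamma'(\varphi))$ and $\omega=\log\nu$. Then $\|\gamma'\|=\|\Gamma'\|/\nu\ge\xi(\Gamma')/\nu=1/\nu$, so $j\le\nu$ by Lemma 2. Differentiating $v=\nu\dot\varphi$ twice gives
$$1\ge\frac j\nu=\dddot\varphi+3\dot\varphi\ddot\varphi\,\omega'+\dot\varphi^3\omega'^2+\dot\varphi^3\omega''.$$
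Where $\dot\varphi>0$, completing the square shows that the two middle terms sum to at least $-9\ddot\varphi^2/(4\dot\varphi)$. On $[\alpha,T-\alpha]$ this is at least $-9/2$. Therefore

$$\dot\varphi^3\,\omega''(\varphi)\le\tfrac{13}2\tag{4}$$

almost everywhere on that interval, and everywhere on it by continuity.

We have $\Gamma'=x+\alpha^2\sin(\varphi/\alpha)y$. At the points $\varphi=i\pi\alpha$ it follows that $\omega''=H\alpha^2=\alpha^{-3}$. In the first and in the last $\alpha$ units of time, $\varphi$ changes by at most $\alpha^3/2<\pi\alpha$. So (4) applies for $0<i<n$ and gives $\dot\varphi\le(13/2)^{1/3}\alpha$. For $i=0$ and $i=n$ we have $\dot\varphi=0$.

Every value of $\varphi$ is within $\pi\alpha/2$ of one of these points, and $|\frac d{dt}\dot\varphi^2|\le2\alpha\dot\varphi$. Hence, at all times,
$$\dot\varphi^2\le\big((13/2)^{2/3}+\pi\big)\alpha^2<(2.6\,\alpha)^2.$$
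So $T_M\ge n\pi/2.6$ for every safe model. Letting $n\to\infty$ proves the claim. ∎

We now show that, for suitable $\|\cdot\|$, every $N$ has a transversal pair with large $H_N$.

**Lemma 3.** *Suppose that $b_1,\dots,b_{2n}$ satisfy $\|\sum c_ib_i\|=\sum|c_i|$ for all real $c_i$. Then every smooth norm $N$ has a transversal pair with $H_N(x,y)\ge n/8$.*

*Proof.* Let $x_0$ minimize $N$ on the unit sphere of $\|\cdot\|$. Scaling $N$ does not change $H_N$, so we assume $N(x_0)=1$ and $N\ge\|\cdot\|$. Choose $\xi$ with $|\xi(\cdot)|\le\|\cdot\|$ and $\xi(x_0)=1$.

For $i\le n$, choose $y_i\in\ker\xi\cap\operatorname{span}(b_{2i-1},b_{2i})$ with $\|y_i\|=1$. Let $H$ be the maximum of $H_N(x,y_i)$ over all $i$ and all $x=x_0+\sum c_ly_l$ with $|c_l|\le4/n$. All these pairs are transversal.

Define $x_i=x_{i-1}\pm(4/n)y_i$, choosing the sign so that the derivative of $\log N$ at $x_{i-1}$ along the step is nonpositive. By Taylor's formula, each step increases $\log N$ by at most $8H/n^2$. On the other hand, $\|x_n-x_0\|=4$, so $N(x_n)\ge\|x_n\|\ge3$. Thus $8H/n\ge\log3>1$. ∎

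*Proof of the lower bounds in Theorem 1.* For (a), take $n=\lfloor\log_4p\rfloor$. Let the $b_i$ be the columns of the matrix whose rows are all sign vectors of length $2n$, padded with zero rows. For (b), take $n=\lfloor p/2\rfloor$ and the coordinate vectors. In both cases, Lemma 3 and Proposition 2 give $\mathcal L\ge\max\{1,(n/8)^{1/5}/2.6\}$.

For (c), work in the first two coordinates, with $x=2^{-1/r}(1,1)$, $y=2^{-1/r}(1,-1)$ and $\xi=\nabla N(x)$. Then
$$\log N(x+\theta y)=\frac1r\log\frac{(1+\theta)^r+(1-\theta)^r}2,$$
so $H_N(x,y)=r-1$, and Proposition 2 applies. ∎

**Remark 1.** For joint bounds, Euclidean arc length is far from optimal when $p$ is large. The pair $x=(1,0,\dots,0)$, $y=(0,1,\dots,1)$ gives $\mathcal L(\|\cdot\|_\infty,\|\cdot\|_2)\ge(p-1)^{1/5}/2.6$.

## 4 From the vector problem to the scalar problem

To prove the upper bounds, we turn a feasible law of Problem 1 into a feasible law of Problem 2. We first construct a slowly varying speed $\sigma\le\sqrt{\mu^+}$, and then apply the following result.

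**Proposition 3.** *Let $A,J>0$ be constants, and let $\sigma:[0,s_f]\to[0,\infty)$ vanish at both ends, with $\int ds/\sigma<\infty$. Suppose that $\sigma^{3/2}$ is $\frac12\sqrt{3J}$-Lipschitz and $\sigma^2$ is $2A$-Lipschitz. Then there is a timing law with $v\le\sigma(\lambda)$, $|a|\le A$, $|j|\le J$, and duration at most $(9/4)^{1/3}\int ds/\sigma$.*

*Proof.* See Appendix A. ∎

In the rest of this section, $N=\|\cdot\|$ is smooth and $\lambda$ is a feasible law of Problem 1, of duration $T$. Define
$$e=\|\ddot q\|,\qquad e_*=\max e,\qquad E=e^2/v\ \ (\text{where }v>0),\qquad G=v^3\,\nabla^2N(\gamma')[\gamma'',\gamma''].$$
The function $e$ is 1-Lipschitz. Since $\ddot q$ is 1-Lipschitz and has mean zero, $e_*\le T/2$.

**Lemma 4.** *We have $|a|\le e$, $kv^2\le2e$, $0\le G\le1+j$ and $\int_0^T(1+j)\,dt\le T$. Where $v>0$,*
$$\kappa v^3\le G+6(2+E).$$
*For the Euclidean norm, also $G=k^2v^3$, $E=a^2/v+G$ and $\kappa v^3\le1.6\,(2+E)$.*

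*Proof.* The functional $\xi=\nabla N(\gamma')$ has dual norm 1, and $\xi(\gamma')=1$. Differentiating $N(\gamma')=1$ twice gives $\xi(\gamma'')=0$ and $v^3\xi(\gamma''')=-G$. Applying $\xi$ to (1), we get
$$a=\xi(\ddot q),\qquad j=\xi(\dddot q)+G.$$
With the convexity of $N$, this proves the first three claims. The fourth follows from $a(T)\le0\le a(0)$. Moreover, $k^2v^3\le4E$, and (1) gives $k_2v^3\le1+(1+G)+6E$.

In the Euclidean case, $\gamma''\perp\gamma'$, which gives the two identities. Also $\langle\gamma''',\gamma'\rangle=-k^2$, so $\kappa=k_2$. By (1), the vector $v^3\gamma'''+3va\gamma''+G\gamma'$ is the normal component of $\dddot q$. Hence
$$k_2v^3\le1+\sqrt{G^2+9G(E-G)}\le1+\tfrac9{\sqrt{32}}E\le1.6\,(2+E).\qquad∎$$

This suggests the reference speed
$$u=v\,(2+E)^{-1/3},\qquad u=0\ \text{ where }v=0.$$

**Lemma 5.** *The speed $u$ is a well-defined function of $s=\lambda(t)$. As functions of $s$, $u^{3/2}$ is 2-Lipschitz and $u^2$ is $2e_*$-Lipschitz. Moreover, $\int ds/u\le CT$. For the Euclidean norm, $\int ds/u\le(5.12)^{1/3}\,T$.*

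*Proof.* *Lipschitz bounds.* Where $v>0$, we have $u^3=v^4/(2v+e^2)$. With $\beta=2v/(2v+e^2)\in(0,1]$,
$$\Big|\frac{3\dot u}u\Big|=\frac{|(4-\beta)a-\beta e\dot e|}v\le\frac{4e}v.$$
It follows that $|\frac d{dt}u^{3/2}|\le2v$ and $|\frac d{dt}u^2|\le\frac83\,2^{-2/3}ev\le2e_*v$. Since $0\le u\le v$, the function $u$ is continuous at the zeros of $v$, and these inequalities can be integrated across them. This proves the first two claims. A change of variable gives
$$\int_0^{s_f}\frac{ds}u=\int_{\{v>0\}}(2+E)^{1/3}dt.$$

*General norms.* For $h>0$, let $S=\{t:v>0,\ E\ge h\}$. Take $t_0,t\in S$ with $|t-t_0|\le e_0:=e(t_0)$. Then $e(t)\le2e_0$, and Taylor's formula for $\dot q$ gives
$$\tfrac12e_0|t-t_0|\le e_0|t-t_0|-\tfrac12|t-t_0|^2\le v(t_0)+v(t)\le5e_0^2/h.$$
So $S$ fills at most a fraction $10/h$ of the interval $(t_0-e_0,t_0+e_0)$, which lies in $[-T/2,3T/2]$.

A compact subset of $S$ has a finite cover by such intervals. In a minimal cover, no point lies in more than two of them. Hence $|S|\le40T/h$, and therefore $\int(2+E)^{1/3}dt\le CT$.

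*The Euclidean norm.* Let $(t_0,t_1)$ be a component of $\{v>0\}$. On it, write $a=R\sin\psi$ and $\sqrt{2v}=R\cos\psi$, with $R>0$ and $|\psi|<\pi/2$. Differentiation gives
$$\dot R=(1+j)\sin\psi,\qquad \frac d{dt}(R\psi)=(1+j)(\psi\sin\psi+\cos\psi)-\frac1{\cos\psi}.$$
By Lemma 4, $1+E/2=\cos^{-2}\psi+G/2$ and $G\le1+j$. Thus
$$\sqrt{1+E/2}\le\frac1{\cos\psi}+\frac{G\cos\psi}4\le(1+j)\Big(\psi\sin\psi+\frac54\cos\psi\Big)-\frac d{dt}(R\psi).$$
The last bracket is largest at the nonzero roots of $\tan\psi=4\psi$, where it equals $1.592\ldots<1.6$. At $t_0$ and $t_1$, $R\psi$ tends to $\frac\pi2a$. Since $a(t_1)\le0\le a(t_0)$,
$$\int_{t_0}^{t_1}\sqrt{1+E/2}\,dt\le1.6\,(t_1-t_0)+\Big(1.6-\frac\pi2\Big)\big(a(t_1)-a(t_0)\big)\le1.6\,(t_1-t_0).$$
Summing over the components and using Hölder's inequality, we obtain
$$\int_{\{v>0\}}(2+E)^{1/3}dt\le(2\cdot1.6^2)^{1/3}\,T.\qquad∎$$

## 5 The case of the Euclidean norm

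### 5.1 A loss independent of the dimension

*Proof of Theorem 2.* *Upper bound.* Given a feasible law of Problem 1, set $\sigma=(3/64)^{1/3}u$. By Lemma 5, $\sigma^{3/2}$ is $\frac{\sqrt3}4$-Lipschitz and $\sigma^2$ is $\hat A$-Lipschitz. So Proposition 3 applies with $J=1/4$ and $A=\hat A/2$.

We have $\sigma\le v/2$, so $\sigma\le\hat V$ and $k\sigma^2\le\hat A/2$. Lemma 4 gives $\kappa\sigma^3\le1.6\cdot3/64<1/12$, and the Lipschitz bound gives $\sigma^3\le d^2$. Thus $\sigma^2\le\mu^+$ for model (2), and
$$T_M\le\Big(\frac94\cdot\frac{64}3\cdot5.12\Big)^{1/3}T<6.3\,T.$$

*Lower bound.* Let $f(t)=t(2-t)/2$ on $[0,2]$, extended by $f(t+2)=-f(t)$. Let $f_\varepsilon$ be its convolution with an even, nonnegative mollifier of width $\varepsilon$. At the even integers, $f_\varepsilon=0$ and $|f_\varepsilon'|\to1$ as $\varepsilon\to0$. Consider the zigzag
$$\Gamma(t)=\Big(\int_0^tf_\varepsilon,\ \varepsilon t\Big),\qquad0\le t\le2n,$$
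with $\hat V=\hat A=1$. For small $\varepsilon$, its first three derivatives have norm at most 1. As in Proposition 2, $T^*\le(1+o(1))2n$ as $n\to\infty$.

The turns $\Gamma(2i)$ have curvature $|f_\varepsilon'(0)|/\varepsilon^2$. They split the path into $n$ legs, whose common length tends to $2/3$ as $\varepsilon\to0$.

Take a feasible law of a safe model. Lemmas 2 and 4 give $|j|\le1$ and $k^2v^3\le2$. So $v=O(\varepsilon^{4/3})$ at the turns. Discard two legs at each end. Since $v\le1$, the remaining turns are reached at least one time unit away from $0$ and $T$. Lemma 1 then gives $a=O(\varepsilon^{2/3})$ at these turns.

Suppose that a remaining leg is run in a time $\tau\le3$, and shift this time interval to $[0,\tau]$. With $Q(t)=\frac12(t-\frac\tau4)(t-\frac{3\tau}4)$, the length of the leg is
$$\int_0^\tau v\,dt=\big[\dot Qv-Qa\big]_0^\tau+\int_0^\tau Qj\,dt\le O(\varepsilon^{2/3})+\frac{\tau^3}{32}.$$
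So every remaining leg takes time at least $2(8/3)^{1/3}-o(1)$, where the error vanishes as $\varepsilon\to0$, uniformly in $n$ and in the model. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### 5.2 The loss of the original speed limit

In model (3), a small $A$ is slow on straight segments, while a large $A$ lowers the speed limit on curves.

*Proof of Theorem 3.* *Lower bound.* Put $K=\Lambda/2$ and $\hat V=\hat A=1$. Take the planar path with signed curvature $0$ on $[0,1]$ and $K\sin^3(K(s-1))$ on $[1,1+K^{-2/3}]$. It is $C^3$, with $k\le K$, $k_2\le4K^2$ and $\int k\,ds\ge cK^{1/3}$.

Run each of the two parts from rest to rest in a time $T_0\ge1$, using rescaled copies of one smooth law that is flat at its ends. On the second part, $v$, $|a|$ and $|j|$ are at most $CK^{-2/3}/T_0$. By (1), this is feasible for a large absolute constant $T_0$. So $T^*\le C$.

In model (3), the first part takes time at least $\sqrt{2/A}$. On the second part, $v\le1/(3kA)$. Hence, for all $A$ and $J$,
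$$T_M\ge\sqrt{2/A}+3A\int k\,ds\ge cK^{1/9}.$$

*Upper bound.* Take a feasible law of Problem 1. Let $e(t_0)=e_*$ and $w=\ddot q(t_0)/e_*$. Since $e_*\le T/2$, some interval of length $e_*/2$ in $[0,T]$ has $t_0$ as an endpoint. On it, $\langle w,\dot q\rangle$ has slope at least $e_*/2$. Integrating its absolute value gives $s_f\ge e_*^3/32$.

Set $\varepsilon=\frac13\Lambda^{-1/9}$, $\sigma=\varepsilon u$, $A=\varepsilon^2e_*$ and $J=1/4$. By Lemma 5, Proposition 3 applies. Also $\sigma\le\hat V$ and $k\sigma^2\le2\varepsilon^2\hat A\le\hat A-A$. Lemma 4 gives $\kappa\sigma^3\le1.6\,\varepsilon^3$, so
$$3kA\sigma=3Ak^{1/3}(k^2\sigma^3)^{1/3}\le3\varepsilon^3(1.6\cdot32\,\Lambda)^{1/3}<\tfrac{12}{27}.$$
Thus $3kA\sigma+J+k_2\sigma^3<1$, and $\sigma^2\le\mu^+$. Finally,
$$T_M\le\big(\tfrac94\cdot5.12\big)^{1/3}\,T/\varepsilon<6.8\,\Lambda^{1/9}T.$$
It remains to take $T$ close to $T^*$. ∎

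## 6 The case of joint bounds and general norms

For the $\ell_r$ norm, the term $G$ in Lemma 4 can have high, narrow peaks. We handle them by slowing the whole motion by a factor of order $r^{1/5}$, and braking further at the highest peaks.

**Proposition 4.** *Let $N=\|\cdot\|=\|\cdot\|_r$, with $r\ge2$ even. In every dimension, model (2) has loss at most $Cr^{1/5}$.*

*Proof.* See Appendix B. ∎

*Proof of the upper bounds in Theorem 1.* Part (c) is Proposition 4. For the other parts, suppose that a linear map $B:\mathbb R^p\to\mathbb R^m$ satisfies
$$\|x\|\le\|Bx\|_\infty\le2\|x\|.$$
Let $r$ be the smallest even integer with $r\ge\log_2m$. Then $N(x)=\|Bx\|_r$ is a smooth norm, and $\|x\|\le N(x)\le4\|x\|$.

Use model (2) for the path $B\gamma$ in $\ell_r$. It is safe for the bounds measured in $N$, hence for those measured in $\|\cdot\|$. A feasible law of Problem 1, slowed by a factor 4, satisfies the bounds measured in $N$. So Proposition 4 gives
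$$\mathcal L(\|\cdot\|,N)\le C(\log m)^{1/5}.$$

For (a), let $B$ be the identity. For (b), take a $\frac12$-net of the dual unit sphere with at most $5^p$ elements, which exists by the usual volume argument. Let the rows of $B$ be twice these functionals. ∎

**Remark 2.** The upper bounds extend to a manifold whose acceleration and jerk are defined by a connection that preserves the norm. Transport $\gamma'(s)$ to the initial tangent space and integrate it in $s$. This gives a path in one normed space with the same Problems 1 and 2. In particular, the factor $6.3$ holds on $SE(3)$ with the norm of Experiment 5 in [1], if acceleration and jerk are either covariant derivatives or derivatives of the body-frame velocity.

## A Proof of Proposition 3

Extend $Z=\sigma^3$ by zero to $\mathbb R$, and define
$$Y(y)=\min_x\Big\{Z(x)+\tfrac{3J}5(x-y)^2\Big\},\qquad z(s)=\max_y\big\{Y(y)-J(s-y)^2\big\}.$$

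*Values.* Taking $y=s$ gives $z\ge Y$, and taking $x=s$ gives $z\le Z$. By the Lipschitz bound on $\sqrt Z$ and the Cauchy–Schwarz inequality,
$$Z(y)\le\Big(\sqrt{Z(x)}+\tfrac12\sqrt{3J}\,|x-y|\Big)^2\le\tfrac94\Big(Z(x)+\tfrac{3J}5(x-y)^2\Big).$$
So $\frac49Z\le z\le Z$.

*Second derivative.* The function $z(s)+Js^2$ is a maximum of affine functions, so it is convex. Similarly, $Y(y)-\frac{3J}5y^2$ is concave. Therefore
$$Y(y)-J(s-y)^2-\tfrac{3J}2s^2=\Big(Y(y)-\tfrac{3J}5y^2\Big)-\tfrac J{10}(5s-2y)^2$$
is jointly concave. Its maximum over $y$, which is $z(s)-\frac{3J}2s^2$, is then concave. Hence $z$ has a Lipschitz derivative, and $-2J\le z''\le3J$.

*First derivative.* Fix $s$ and a maximizer $y$. Then $z'(s)=2J(y-s)$, and this number lies between the one-sided derivatives of $Y$ at $y$. By Danskin's formula for the derivative of a minimum, each of these equals $\frac{6J}5(y-x)$ for some minimizer $x$ in the definition of $Y(y)$. So some minimizer satisfies $\zeta:=\frac{6J}5|y-x|\ge|z'(s)|$. For this $x$,
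$$z(s)=Z(x)+\frac{5\zeta^2}{12J}-\frac{z'(s)^2}{4J}\ge Z(x).$$
By minimality, moving $x$ a distance $\eta$ towards $y$ increases $Z$ by at least $\zeta\eta-O(\eta^2)$. The two Lipschitz assumptions then give $\zeta^2\le3JZ(x)$ and $\zeta\le3AZ(x)^{1/3}$. Consequently,

$$z'^2\le3Jz,\qquad|z'|\le3Az^{1/3}.\tag{5}$$

*The timing law.* Let $\lambda$ be the inverse of $s\mapsto\int_0^sz^{-1/3}$ on $[0,s_f]$. Its duration is at most $(9/4)^{1/3}\int ds/\sigma$. A change of variable gives $\lambda(t)=\int_0^tz(\lambda)^{1/3}$. So $\lambda$ is $C^1$, with $v=z(\lambda)^{1/3}\le\sigma(\lambda)$. Where $v>0$,
$$a=\frac{z'}{3z^{1/3}},\qquad j=\frac{z''}3-\frac{z'^2}{9z}.$$
By (5) and the bounds on $z''$, we have $|a|\le A$, $|j|\le J$ and $a^2\le Jv/3$ there.

Extend $a$ by zero to the zeros of $v$. The last inequality makes it continuous, and hence $J$-Lipschitz on the whole time interval. If $v(t_0)=0$, then $v(t)\le J(t-t_0)^2/2$, so $\dot v=a$ also at $t_0$. Thus $\lambda$ is the required timing law. ∎

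## B Proof of Proposition 4

Take a feasible law of Problem 1, with the notation of Section 4. Put $\rho=r^{1/5}$, and define the set of peak times
$$P=\{t:\ v>0,\ G\ge40\rho^3(2+E)\}.$$
The function $G$ is continuous and vanishes where $v=0$, so $P$ is compact. We first show that each peak uses a definite part of the budget $\int(1+j)\,dt\le T$.

**Lemma 6.** *Let $t\in P$, and evaluate $v$ and $G$ at $t$. Set $\tau=\sqrt{9v/(2rG)}$ and $I=(t-\tau,t+\tau)$. Then $\bar I\subset(0,T)$, the speed on $I$ lies in $[v/2,3v/2]$, and*
$$\int_I(1+j)\,dt\ge G|I|/9.$$

*Proof.* The definition of $P$ gives $\tau e\le v/4$ and $\tau^2/2\le v/4$. By Taylor's formula for $\dot q$, the speed stays in $[v/2,3v/2]$ on $\bar I\cap[0,T]$. In particular, $\bar I$ contains neither $0$ nor $T$.

Set $x=\gamma'$ and $b=v^2\gamma''$ at time $t$. Since $\nabla N(x)$ annihilates $b$,

$$G=\frac{r-1}v\sum_ix_i^{r-2}b_i^2.\tag{6}$$

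Let $y=2\tau b/(3v)$, so that $r(r-1)\sum x_i^{r-2}y_i^2=2$. Since $r$ is even, the binomial formula gives
$$\|x+y\|^r+\|x-y\|^r\ge2+r(r-1)\sum_ix_i^{r-2}y_i^2=4.$$
On the line spanned by $b$, the function $D(w)=\|x+w\|-1$ is convex and nonnegative, with $D(0)=0$. Hence $D(y)+D(-y)\ge2^{1/r}-1\ge2/(3r)$.

Put $v_\pm=v\pm\tau a\in(0,3v/2]$. By the convexity of $D$,
$$\|\dot q\pm\tau\ddot q\|=v_\pm+v_\pm D(\pm\tau b/v_\pm)\ge v_\pm+\tfrac32v\,D(\pm y).$$
Also $v(t\pm\tau)\ge\|\dot q\pm\tau\ddot q\|-\tau^2/2$. Adding the inequalities for the two signs, and using $1+j\ge0$, we obtain
$$\frac vr\le v(t+\tau)+v(t-\tau)-2v+\tau^2=\int_I(\tau-|t'-t|)(1+j)\,dt'\le\tau\int_I(1+j)\,dt'.$$
Finally, $v/(r\tau)=G|I|/9$. ∎

*Covering the peaks.* For each level $g=2^i\rho^3$, $i\ge0$, let $P_g=\{t\in P:g\le G\le2g\}$. These sets are compact, they cover $P$, and finitely many are nonempty.

Cover $P_g$ by a minimal finite family $\mathcal I_g$ of intervals from Lemma 6, with centers in $P_g$. No point lies in more than two of them, so Lemmas 4 and 6 give

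$$\sum_{I\in\mathcal I_g}|I|\le\frac{18\,T}g.\tag{7}$$

Let $v_I$ be the speed at the center of $I\in\mathcal I_g$. By (6), Hölder's inequality and $\|b\|\le2\hat A$, we have $gv_I\le4r\hat A^2$. The definition of $\tau$ gives $v_I\le rg|I|^2/9$. Therefore

$$\sqrt{v_I/\rho}\le\rho^2g^{1/2}|I|,\qquad\frac{v_I}{\rho\hat A}\le\frac2\rho\sqrt{\frac{rv_I}g}\le\rho^4|I|.\tag{8}$$

*The speed.* Let $\Phi(w)=w^{3/2}+w^2/\hat A$, which is comparable to the braking distance from speed $w$. Set $\sigma_0=u/(4\rho)$. By Lemma 5, $\Phi(\sigma_0)$ is $\frac12$-Lipschitz. For $I\in\mathcal I_g$, define $\sigma_I$ by
$$\Phi(\sigma_I(s))=\max\big\{\Phi(h_I),\ \operatorname{dist}(s,\lambda(I))\big\},\qquad h_I=\frac{v_I}{4g^{1/3}}.$$
Let $\sigma$ be the minimum of $\sigma_0$ and all the $\sigma_I$. Then $\Phi(\sigma)$ is 1-Lipschitz. Both terms of $\Phi$ are increasing, so $\sigma^{3/2}$ is 1-Lipschitz and $\sigma^2$ is $\hat A$-Lipschitz.

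We claim that $\kappa\sigma^3\le1$ at every point $\lambda(t)$.

- If $v(t)=0$, then $\sigma=0$.
- If $v(t)>0$ and $t\notin P$, Lemma 4 gives $\kappa\sigma_0^3\le(40\rho^3+6)/(64\rho^3)<1$.
- If $t\in P_g\cap I$ with $I\in\mathcal I_g$, then $\kappa v^3\le2G\le4g$ and $v\ge v_I/2$. So $\kappa\sigma^3\le\kappa h_I^3\le1/2$.

Also $\sigma\le v/4$ and $\sigma^3\le d^2$. It follows that $(\sigma/3)^2\le\mu^+$ for model (2). Moreover, $\sigma/3$ meets the Lipschitz conditions of Proposition 3 with $A=\hat A/2$ and $J=1/4$. It remains to prove that $\int ds/\sigma\le C\rho T$.

*The travel time.* By Lemma 5, $\int ds/\sigma_0\le C\rho T$. Each interval $I$ adds at most
$$\Delta_I=\int_{\{\sigma_I<\sigma_0\}}\frac{ds}{\sigma_I}.$$
On $\lambda(I)$ we have $\sigma_0\le v_I/\rho$. If $\sigma_I(s)<\sigma_0(s)$ and $\delta=\operatorname{dist}(s,\lambda(I))$, then
$$\delta\le\Phi(\sigma_0(s))\le\Phi(v_I/\rho)+\delta/2.$$
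So $\delta\le2\Phi(v_I/\rho)\le\Phi(2v_I/\rho)$. Since $\sigma_I\ge\Phi^{-1}(\delta)$ and $|\lambda(I)|\le\frac32v_I|I|$,
$$\Delta_I\le\frac{|\lambda(I)|}{h_I}+2\int_0^{2v_I/\rho}\frac{\Phi'(w)}w\,dw\le C\Big(g^{1/3}|I|+\sqrt{v_I/\rho}+\frac{v_I}{\rho\hat A}\Big).$$
Using (7) and (8), and summing the geometric series over $g=2^i\rho^3$, we get
$$\sum_g\sum_{I\in\mathcal I_g}\Delta_I\le CT\sum_g\big(g^{-2/3}+\rho^2g^{-1/2}+\rho^4g^{-1}\big)\le CT\big(\rho^{-2}+\rho^{1/2}+\rho\big)\le C\rho T.$$
Proposition 3 now gives $T_M\le Cr^{1/5}T$. Taking the infimum over the feasible laws of Problem 1 completes the proof. ∎
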